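\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{COROLLARY}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\cv}[1]{#1\breve{\ }}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\cp}{\mathbin{\circ}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\NTIME}{\mathbf{NTIME}}
\newcommand{\set}[1]{\{#1\}}

\title[The complexity of qualitative representability]{Qualitative representability: hardness for relation algebras and an unconditional lower bound for non-associative algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite non-associative algebra has a qualitative representation if some complete labelled graph contains exactly the triangles that its composition table allows. It has a feeble representation if some such graph uses every atom and contains only allowed triangles. Hirsch, Jackson and Kowalski proved that both properties are $\NP$-complete, by reductions whose outputs are never associative. We prove that it is $\NP$-hard to distinguish the finite symmetric integral relation algebras that have an ordinary (strong) representation from those that have no feeble representation. Thus both problems remain $\NP$-complete for these algebras, and every notion of representability between strong and feeble is $\NP$-hard.

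For non-associative algebras with $n$ atoms, given by tables of $n^3$ bits, we prove without any complexity assumption that qualitative representability cannot be recognised in non-deterministic time $O(n^{6-\varepsilon})$, for any $\varepsilon>0$. It is therefore strictly harder, in non-deterministic time, than feeble representability. Under the Exponential Time Hypothesis it has no algorithm running in time $2^{o(n^3/\log n)}$. We also show that the known cubic bound on the size of a smallest qualitative representation of a non-associative algebra is optimal up to a constant factor, and we refute a conjecture of the same authors on qualitative representations of associative algebras.
\end{abstract}

\maketitle

\section{Introduction}

Qualitative reasoning about time and space is carried out with composition tables. One fixes finitely many basic relations, such as the thirteen relations between intervals in \cite{All83}, and records which triples of them may hold along the sides of a triangle. Anyone who writes down such a table faces the question of whether it describes anything.

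There are three standard readings of that question. A \emph{strong} representation must place each allowed triangle on every edge where it could fit. A \emph{qualitative} representation must contain each allowed triangle somewhere. A \emph{feeble} representation need only contain each basic relation somewhere. In all three, the triangles that the table does not allow must be absent. The existence of a strong representation is undecidable \cite{HH01}. Hirsch, Jackson and Kowalski showed that the other two problems are $\NP$-complete \cite[Theorems~14 and~18]{HJK}.

Their theorems leave two matters open. The first is whether the difficulty comes from badly behaved tables. The algebras in both reductions have an atomic identity together with non-zero elements whose product is zero. They are therefore not associative, and even the positive instances have no strong representation. We show that associativity does not help. Given a propositional formula, we construct in polynomial time the table of a symmetric integral relation algebra which is strongly representable if the formula is satisfiable, and is not even feebly representable otherwise (Theorem~\ref{thm:gap}). This one reduction gives both of the earlier hardness results, and applies to every class of algebras between the two extremes.

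The second matter is how hard the two problems are. A table with $n$ atoms has $n^3$ bits. A feeble representation can be cut down to $2n$ points, whereas the bound for qualitative representations is $3n^3$ points \cite[Lemma~12]{HJK}. It is suggested in \cite{HJK} that the latter bound is wasteful. We show that for non-associative algebras its order is correct (Theorem~\ref{thm:size}), and that the roughly $n^6$ edges of a representation can be made to carry a computation of nearly that length (Theorem~\ref{thm:sim}). It follows unconditionally that qualitative representability of non-associative algebras is not in non-deterministic time $O(n^{6-\varepsilon})$, a bound almost quadratic in the length of the input (Theorem~\ref{thm:lower}). Feeble representability can be recognised in non-deterministic time almost linear in that length, so the two problems do differ in complexity.

The algebras used for the first matter also give a counterexample to the conjecture in \cite[Section~4]{HJK} that an associative, qualitatively representable algebra has a qualitative representation containing all the quadrangles predicted by its table (Theorem~\ref{thm:quad}).

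\subsection{Historical remarks}
Non-associative algebras are due to Maddux \cite{Mad82}, and were connected with qualitative calculi by Ligozat and Renz \cite{LR04}. Following \cite{HJK}, Al Juaid, Jackson, Koussas and Kowalski \cite{AJKK} studied qualitative representations of the algebras in which the consistency of a triangle depends only on its number of colours. We know of no previous strengthening of the two hardness theorems of \cite{HJK}. The range of classes covered by our Corollary~\ref{cor:between} includes the one shown in \cite[Theorem~19]{HJK} to contain no finitely axiomatisable class.

Several of our tools are borrowed. The guards of Section~\ref{sec:guard} are a local substitute for flexible atoms \cite{Com84,Mad82}, and strong representations are built by the usual step by step method \cite{HH02}. Error-correcting codes have been used to create gaps in other reductions, see \cite{KN21}. A linear order is extracted from dichromatic triangles, in a different setting, in \cite[Section~6]{AJKK}. The atom that splits a network into two sides in Lemma~\ref{lem:optional} comes from \cite{HJK}. Checking a computation by sorting and routing its records is a standard technique \cite{GS89,PS94}, and Grandjean \cite{Gra90} obtained an unconditional lower bound for a concrete $\NP$-complete problem by reducing a whole time class to it.

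\subsection{Notation}
We write $+$ and $\cdot$ for join and meet, $1'$ for the identity, $\cv{a}$ for converse and $\comp$ for the multiplication of an algebra, keeping $\cp$ for composition of binary relations. The sign $+$ is also used in abelian groups. A \emph{triangle} has three distinct nodes. Running times refer to multitape Turing machines unless we say otherwise. Results of \cite{HJK} are numbered as in its arXiv version.

\section{Background}

A \emph{non-associative algebra} satisfies the axioms for relation algebras, with the possible exception of associativity. A finite one is determined by its \emph{atom structure}: the atoms, the atoms below $1'$, the converse of each atom, and the \emph{consistent} triples of atoms, namely the $(a,b,c)$ with $a\comp b\geq c$. As an input to an algorithm, an algebra with $n$ atoms is always given by its atom structure, with the consistent triples in a table of $n^3$ bits.

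In every algebra that we construct, $1'$ is an atom. The remaining atoms are called \emph{diversity} atoms. To define such an algebra it suffices to give the diversity atoms, an involution on them as converse, and a set of consistent triples of diversity atoms closed under the \emph{Peircean transforms}, that is, the six ways of reading a labelled triangle. The consistent triples involving $1'$ are then the transforms of the triples $(1',a,a)$. See \cite[Theorem~2.2]{Mad82} or \cite[Lemma~5]{HJK}. An algebra is \emph{symmetric} if every element is its own converse; its Peircean transforms are just permutations. A relation algebra is \emph{integral} exactly when $1'$ is an atom.

\begin{definition}
Let $\phi$ be an injection from a non-associative algebra $\A$ to the binary relations on a set $D$, preserving the boolean operations, the identity and converse, with $1^\phi=D\times D$. We call $\phi$
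\begin{enumerate}
\item a \emph{feeble representation} if $a^\phi\cp b^\phi\subseteq(a\comp b)^\phi$ for all $a,b$,
\item a \emph{qualitative representation} if $a^\phi\cp b^\phi\subseteq c^\phi\iff a\comp b\leq c$ for all $a,b,c$,
\item a \emph{strong representation} if $a^\phi\cp b^\phi=(a\comp b)^\phi$ for all $a,b$.
\end{enumerate}
\end{definition}

Strong representations are qualitative, and qualitative representations are feeble.

Suppose $\A$ is finite and $1'$ is an atom. In this paper a \emph{network} over $\A$ is a set $N$, possibly infinite, with a labelling $\lambda$ of $N\times N$ by atoms such that $\lambda(x,y)=1'$ iff $x=y$, \ $\lambda(y,x)=\cv{\lambda(x,y)}$, and $(\lambda(x,y),\lambda(y,z),\lambda(x,z))$ is always consistent. The atoms and triples occurring in this way are \emph{witnessed}. Networks and representations correspond under $a^\phi=\set{(x,y):\lambda(x,y)\leq a}$, as follows.

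\begin{lemma}[{\cite[Lemmas~11 and~17]{HJK}}]\label{lem:net}
Let $\A$ be finite, with $1'$ an atom. The feeble representations of $\A$ are given by the networks witnessing every atom. The qualitative representations are given by the networks witnessing every atom and every consistent triple of diversity atoms.
\end{lemma}

\section{Guarded Atom Structures}\label{sec:guard}

We need a way to impose a rule on triangles without losing associativity. The idea is to let each edge exempt a few triangles from the rule. This is enough for associativity, which involves only four points, but in a large network most triangles must still obey the rule.

\begin{definition}\label{def:guard}
Let $T$ be a finite abelian group satisfying $t+t=0$. For each non-zero $t\in T$ let $\Lambda_t$ be a finite non-empty set. Suppose that some triples of pairs $(t,\ell)$, with $\ell\in\Lambda_t$, are declared \emph{regular}, and that these are closed under permutations. The corresponding \emph{guarded algebra} has the self-converse atoms
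\[
1',\qquad e,\qquad (t,\ell,G)\quad\text{for }t\neq0,\ \ell\in\Lambda_t,\ G\subseteq T,\ |G|\leq4 .
\]
The atom $a=(t,\ell,G)$ has \emph{type} $t_a=t$, \emph{content} $\ell$ and \emph{guard} $G$. The atoms $1'$ and $e$ have type $0$. A triple of diversity atoms is \emph{excused} if it contains $e$, or if the guard of one member contains the type of another. It is consistent iff its types sum to $0$ and it is either excused or, when the guards are ignored, regular.
\end{definition}

\begin{lemma}\label{lem:guard}
Let $\A$ be a guarded algebra.
\begin{enumerate}
\item\label{g:four} Diversity atoms $a,b,c,d$ satisfy $(a\comp b)\cdot(c\comp d)\neq0$ iff their types sum to $0$.
\item\label{g:ra} $\A$ is a symmetric integral relation algebra.
\item\label{g:count} Every network $(N,\lambda)$ over $\A$ has a \emph{typing}, that is, a map $\tau:N\to T$ such that $\lambda(x,y)$ always has type $\tau(x)+\tau(y)$. Among $K$ nodes with distinct values of $\tau$, at most $4K(K-1)$ triangles are excused.
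\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{g:four}, an atom below both products has type $t_a+t_b=t_c+t_d$. Conversely, suppose $t=t_a+t_b=t_c+t_d$. If $t=0$ then $e$ is below both products. Otherwise any atom with type $t$ and guard $\set{t_a,t_c}$ is below both.

For \eqref{g:ra}, note that if one of the atoms $a,b,c,d$ is $1'$, then $(a\comp b)\cdot(c\comp d)\neq0$ iff the other three form a consistent triple. Together with \eqref{g:four}, this shows that the condition never depends on the order of the four atoms. Hence, for all atoms,
\[
d\leq(a\comp b)\comp c\iff(a\comp b)\cdot(d\comp c)\neq0\iff(b\comp c)\cdot(a\comp d)\neq0\iff d\leq a\comp(b\comp c).
\]

For \eqref{g:count}, fix a node $x_0$ and let $\tau(x)$ be the type of $\lambda(x_0,x)$. This is a typing because the types in a consistent triple sum to $0$. Between nodes with distinct values of $\tau$ there is no edge labelled $e$. The guard $G$ of an edge $xy$ excuses the triangle $xyz$ only if $\tau(z)\in\set{\tau(x),\tau(y)}+G$, so each of the $\binom K2$ edges excuses at most eight triangles.
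\end{proof}

\section{Associativity and quadrangles}

It is shown in \cite[Theorem~8]{HJK} that an algebra is associative if it has a qualitative representation $\phi$ such that, for all $a,b,c,d$,
\begin{equation}\tag{$*$}\label{star}
(a^\phi\cp b^\phi)\cap(c^\phi\cp d^\phi)=\varnothing\iff(a\comp b)\cdot(c\comp d)=0 .
\end{equation}
The converse, for qualitatively representable algebras, is conjectured there. Our first use of guards is to refute it by counting.

\begin{theorem}\label{thm:quad}
There is a finite symmetric integral relation algebra which has a qualitative representation, but has none satisfying \eqref{star}.
\end{theorem}

\begin{proof}
Let $F$ be the field with $q=2^{25}$ elements and let $T=F^3$. Let $D$ be the set of vectors in $T$ having a zero coordinate, let $k=|D|\leq3q^2$, and fix a bijection $f:D\to\mathbb Z_k$. Put $\Lambda_t=\mathbb Z_k$ for all $t\neq 0$, and call a triple regular if its three contents are distinct. Let $\A$ be the guarded algebra.

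For each consistent triple $(a,b,c)$ of diversity atoms take a \emph{block} of three new nodes $x,y,z$ with $\lambda(x,y)=a$, $\lambda(y,z)=b$ and $\lambda(x,z)=c$. Put
\[
\tau(x)=(0,(t_a)_2,(t_c)_3),\qquad\tau(y)=\tau(x)+t_a,\qquad\tau(z)=\tau(x)+t_c .
\]
All three values lie in $D$. Now let $u,v$ belong to different blocks. If $\tau(u)=\tau(v)$ put $\lambda(u,v)=e$. Otherwise put
\[
\lambda(u,v)=\bigl(\tau(u)+\tau(v),\ f(\tau(u))+f(\tau(v)),\ G\bigr),
\]
where $G$ consists of the types of the two edges at $u$ in its block and the two edges at $v$ in its block. Types sum to $0$ around every triangle. A triangle meeting exactly two blocks is excused. A triangle meeting three blocks either contains $e$ or has three distinct contents. So we have a network. Every diversity atom $a$ occurs in the consistent triple $(a,a,e)$, so by Lemma~\ref{lem:net} this is a qualitative representation.

Next take any qualitative representation, with a typing $\tau$ taking $K$ values, and choose one node for each value. By convexity, each chosen node lies on at least $\frac{K-1}2\bigl(\frac{K-1}k-1\bigr)$ pairs of edges with equal contents that lead to other chosen nodes. Every such pair spans an excused triangle, and a triangle is counted at most three times. By Lemma~\ref{lem:guard}\eqref{g:count},
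\[
\frac{K(K-1)}6\Bigl(\frac{K-1}k-1\Bigr)\leq4K(K-1),
\]
so $K\leq25k+1\leq76q^2$.

Suppose \eqref{star} holds. Given $t_1,t_2,t_3\in T$, choose diversity atoms $a,b,c,d$ of types $t_1,t_2,t_3$ and $t_1+t_2+t_3$. By Lemma~\ref{lem:guard}\eqref{g:four} and \eqref{star}, there are points $x,y,z,w$ with $\lambda(x,y)=a$, $\lambda(y,z)=b$ and $\lambda(x,w)=c$. The values of $\tau$ at these four points determine $(t_1,t_2,t_3)$. Hence $q^9\leq K^4\leq76^4q^8$, which is false because $76^4<2^{25}$.
\end{proof}

\section{Strong vs. feeble representations}

We will use two classical facts about edge colourings of finite complete graphs. First, every colouring of $K_{17}$ with three colours has a monochromatic triangle \cite{GG55}. The second is Gallai's theorem \cite{Gal67,GyS04}: if there are at least two vertices and no triangle has three different colours, then the vertices can be partitioned into at least two non-empty parts so that the edges between any two given parts have a single colour, and at most two colours in total occur between parts.

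\begin{theorem}\label{thm:gap}
From a $3$-CNF formula $\Phi$ one can compute in polynomial time the atom structure of a finite symmetric integral relation algebra $\A_\Phi$ such that
\begin{enumerate}
\item if $\Phi$ is satisfiable, then $\A_\Phi$ has a strong representation on a countable base,
\item if $\Phi$ is unsatisfiable, then $\A_\Phi$ has no feeble representation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r$ be a constant such that every two-colouring of the edges of $K_r$ contains a monochromatic $K_{17}$, and let $s=2\binom{49}2+1$. We may assume that $\Phi$ has $m\geq1$ clauses, none empty. Let $q$ be the least power of two with $q\geq\max(m,200rs)$, and let $F$ be the field with $q$ elements. List the clauses, with repetitions, as $(C_v:v\in F)$. Let $T$ be the additive group of polynomials over $F$ of degree less than $12$. Then $|T|=q^{12}$, and a non-zero member of $T$ has at most $11$ roots.

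For $t\neq0$, let $\Lambda_t$ consist of all $(\nu,i,\alpha)$ in which $\nu\in T$ is the \emph{name}, $i\in\set{0,1,2}$ is the \emph{tint}, and $\alpha$ is a set of at most $11$ literals of $\Phi$ that meets $C_v$ for every root $v\in F$ of $t$. A triple is regular if its members can be listed as $(t_j,(\nu_j,i_j,\alpha_j))$, $j=1,2,3$, so that
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item\label{r:name} $\nu_1=\nu_2$,
\item\label{r:lit} $\alpha_1\cup\alpha_2$ contains no pair of complementary literals,
\item\label{r:tint} if $i_1=i_2$ then $\nu_3\in\set{\nu_1+t_1,\ \nu_1+t_2}$.
\end{enumerate}
In a triangle, we call the node common to the first two edges of such a listing an \emph{apex}. Let $\A_\Phi$ be the guarded algebra. By Lemma~\ref{lem:guard} it is a symmetric integral relation algebra. It has $q^{O(1)}$ atoms and $q=O(m)$, so its table can be computed in polynomial time.

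Informally, an edge is named after the endpoint that was created later, and the edges named after one node describe a truth assignment. Conditions \eqref{r:name} and \eqref{r:tint} will allow us to recover such an order of creation on a large part of an arbitrary feeble representation.

\medskip\noindent\emph{From an assignment to a strong representation.}
Fix an assignment satisfying $\Phi$. For each $t\neq0$ choose a set $\alpha_t$ of at most $11$ true literals meeting $C_v$ for every root $v$ of $t$. We build a chain of finite networks, starting from a single node. Each carries a typing $\tau$ and a map $\kappa$ from its nodes to $\set{0,1,2}$, such that
\begin{equation}\label{inv}
\text{if $\kappa(w)=\kappa(w')$ and $\tau(w)\neq\tau(w')$, then $\lambda(w,w')$ has name $\tau(w)$ or $\tau(w')$.}
\end{equation}
A \emph{demand} consists of nodes $x,y$ and diversity atoms $a,b$ with $\lambda(x,y)\leq a\comp b$. We allow $x=y$, in which case $a=b$. To meet the demand, add a node $z$ with $\lambda(z,x)=a$ and $\lambda(z,y)=b$. Put $\tau(z)=\tau(x)+t_a=\tau(y)+t_b$, and choose $\kappa(z)\notin\set{\kappa(x),\kappa(y)}$. For each old node $w\notin\set{x,y}$, let $t=\tau(z)+\tau(w)$ and put
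\[
\lambda(z,w)=\begin{cases}e&\text{if }t=0,\\ \bigl(t,\ (\tau(z),\kappa(w),\alpha_t),\ \set{t_a,t_b}\bigr)&\text{otherwise.}\end{cases}
\]
Then $\tau$ is still a typing and \eqref{inv} still holds.

We check the new triangles. If $x\neq y$, then $zxy$ is consistent by the choice of $a,b$. For $w\notin\set{x,y}$ the triangles $zxw$ and $zyw$ are excused. Finally let $w,w'\notin\set{x,y}$ be distinct, and suppose that $zww'$ does not contain $e$, so that $\tau$ takes three different values on it. The edges $zw$ and $zw'$ have the same name and carry only true literals. If their tints agree then $\kappa(w)=\kappa(w')$, so by \eqref{inv} the name of $ww'$ is $\tau(w)$ or $\tau(w')$. These are the two values allowed by \eqref{r:tint}. So the triangle is regular, with apex $z$.

Each stage has finitely many demands, so we can arrange that every demand is eventually met. The union of the chain is a countable network in which all demands are met. It witnesses every atom, because of the demands with $x=y$. Hence it gives a strong representation.

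\medskip\noindent\emph{From a feeble representation to an assignment.}
Let $(N,\lambda)$ be a network witnessing all atoms, with typing $\tau$. Every member of $T$ is the type of an atom, so $\tau(N)+\tau(N)=T$, and $K=|\tau(N)|\geq q^6$. Choose $K$ nodes with distinct values of $\tau$. Keep each independently with probability $1/(4\sqrt K)$, and then delete one node from each surviving excused triangle. By Lemma~\ref{lem:guard}\eqref{g:count}, the expected number of nodes left is at least $\sqrt K/4-\sqrt K/16\geq q^3/6$. So there is a set $X$ of at least $q^3/6$ nodes on which $\tau$ is injective and all triangles are regular. We identify each $x\in X$ with the polynomial $\tau(x)$, and make two observations about names in $X$.

(a) \emph{There are no $17$ nodes all of whose edges have the same name $\nu$.} Otherwise they would contain a triangle with a single tint, and \eqref{r:tint} would give $\nu=\nu+t$ for a non-zero type $t$.

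(b) \emph{If $A,B\subseteq X$ are disjoint, $|B|=49$, and all edges between $A$ and $B$ have the same name $\nu$, then $|A|<s$.} Indeed, each $x\in A$ is joined to some $17$ nodes of $B$ by edges of one tint. By (a), two of these nodes $y,z$ are joined by an edge with a name $\nu'\neq\nu$. The apex of $xyz$ can only be $x$, so \eqref{r:tint} gives $x\in\set{\nu+\nu'+y,\ \nu+\nu'+z}$. Thus each pair $\set{y,z}\subseteq B$ arises from at most two nodes $x$.

By \eqref{r:name}, Gallai's theorem applies to the colouring by names of any $Y\subseteq X$ with $|Y|\geq2$. The resulting partition has fewer than $r$ parts, since otherwise one node from each part would give a set contradicting (a). Let $Y'$ be a largest part. By (b), every other part has fewer than $s$ nodes. So $0<|Y\setminus Y'|<rs$, and each node of $Y\setminus Y'$ is joined to all of $Y'$ by edges with a single name.

Starting from $Y=X$, repeatedly select one node of $Y\setminus Y'$ and replace $Y$ by $Y'$. When only one node remains, select it too. We obtain a sequence $x_1,x_2,\dots$ of at least $|X|/(rs)$ nodes, and names $\nu_j$, such that $x_jx_l$ has name $\nu_j$ whenever $j<l$. (The last $\nu_j$ is arbitrary.) By (a), no name occurs more than $16$ times among the $\nu_j$. Passing to a subsequence, we may assume that the $\nu_j$ are distinct and that the length is at least
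\[
\frac{q^3}{96rs}>q^2+2 .
\]
Now, for $j<l<l'$, the only possible apex of $x_jx_lx_{l'}$ is $x_j$.

For each $(v,u)\in F^2$, mark the last index $j$ with $x_j(v)=u$, if there is one. Mark also the last two indices. Some index $j$ is unmarked. Let $\alpha$ be the union of the sets of literals on the edges $x_jx_l$ with $l>j$. There are at least two such edges, and \eqref{r:lit} applies to every two of them, so $\alpha$ contains no complementary pair. For each $v\in F$ there is $l>j$ with $x_l(v)=x_j(v)$. Then $v$ is a root of the type $x_j+x_l$, so $\alpha$ meets $C_v$. Making the literals of $\alpha$ true satisfies $\Phi$.
\end{proof}

\begin{corollary}\label{cor:between}
Let $\mathcal K$ be a class of feebly representable algebras containing every strongly representable finite symmetric integral relation algebra. Membership in $\mathcal K$ is $\NP$-hard, even for atom structures of finite symmetric integral relation algebras. In particular, qualitative and feeble representability are both $\NP$-complete for such atom structures.
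\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gap}, $\A_\Phi\in\mathcal K$ iff $\Phi$ is satisfiable. The two particular problems are in $\NP$ by \cite[Theorems~14 and~18]{HJK}.
\end{proof}

\section{The size of qualitative representations}

We now drop associativity, and construct algebras that use their atoms economically. A difficulty in designing them is that every triangle which is allowed must also appear. The next lemma confines this obligation to triangles of our choice, at the cost of two atoms.

\begin{lemma}\label{lem:optional}
Let $\B$ be a finite non-associative algebra in which $1'$ is an atom, and let $S$ be a non-empty set of diversity atoms closed under converse. Call a consistent triple of diversity atoms of $\B$ \emph{special} if it contains a member of $S$, and suppose that each member of $S$ occurs in one. Form $\B^+$ by adding self-converse atoms $\times,\otimes$ and the Peircean transforms of the triples
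\[
(\times,\times,a)\quad(a\neq\times),\qquad\qquad(\otimes,\otimes,a)\quad(a\notin S\cup\set{\times}),
\]
where $a$ ranges over the old and new diversity atoms. Then $\B^+$ is qualitatively representable iff some network over $\B$ witnesses all special triples. Moreover, every qualitative representation of $\B^+$ contains such a network.
\end{lemma}

\begin{proof}
Let $N$ be such a network. Take the following disjoint new pieces: a triangle for each consistent triple of diversity atoms of $\B$ that is not special, an edge for each diversity atom of $\B$ outside $S$, and three single nodes. Join different pieces by $\otimes$, and join $N$ to all pieces by $\times$. The result is a network over $\B^+$. The old triples are witnessed in $N$ or in a piece. The new ones are witnessed because each member of $S$ occurs in $N$, each other old diversity atom occurs in a piece, and there are at least three pieces.

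Conversely, take a qualitative representation of $\B^+$. Each triangle has either no edge or two edges labelled $\times$. So the nodes fall into two sides, and $\times$ labels exactly the edges between the sides. Within a side, no triangle has exactly one edge labelled $\otimes$. Thus, if a side contains a $\otimes$-edge, then each of its nodes lies on a $\otimes$-edge. Such a side has no edge labelled in $S$, because no consistent triple contains both $\otimes$ and a member of $S$. Both $\otimes$ and the members of $S$ are witnessed. So all edges labelled in $S$ lie in one side, and that side has no $\otimes$-edge. It is a network over $\B$, and it contains every triangle witnessing a special triple.
\end{proof}

\begin{definition}
A \emph{box system} consists of a finite set $I$, a set $U\subseteq I^3$ with $|U|\geq2$, and a list of \emph{constraints}
\[
\beta=(R^\beta_1,\dots,R^\beta_6,\gamma_\beta,\gamma'_\beta),\qquad R^\beta_j\subseteq I\times I,\quad\gamma_\beta,\gamma'_\beta\in\set{0,1,2}.
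\]
Its \emph{cells} are the members of $U\times U\subseteq I^6$. The constraint $\beta$ \emph{applies} to an ordered pair of cells $p,p'$, possibly equal, if $(p_j,p'_j)\in R^\beta_j$ for all $j$. A \emph{solution} is a colouring $\chi:U\times U\to\set{0,1,2}$ such that $(\chi(p),\chi(p'))\neq(\gamma_\beta,\gamma'_\beta)$ whenever $\beta$ applies to $p,p'$.
\end{definition}

\begin{lemma}\label{lem:box}
For each box system there is a non-associative algebra, with $1'$ an atom, which is qualitatively representable iff the system has a solution. It has $O(|I|)$ atoms, where the constant depends only on the number of constraints. Each of its qualitative representations has at least $|U|$ points.
\end{lemma}

\begin{proof}
First add the six constraints in which every $R_j$ is equality and $\gamma\neq\gamma'$. Every colouring satisfies these.

We use fifteen \emph{sorts}: the \emph{main} sorts $X_0,X_1,Y_0,Y_1$, two auxiliary sorts $\sigma',\sigma''$ for each main sort $\sigma$, and $P_1,P_2,P_3$. Let $I_3$ be the set of third coordinates of members of $U$, and let $\bot$ be a new symbol. Each unordered pair of sorts, equal or not, has a set of \emph{values}, as follows. Here $\sigma$ is any main sort and $r\in\set{1,2,3}$.
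\[
\begin{array}{l|l}
\text{pair of sorts}&\text{values}\\ \hline
P_r\sigma,\quad P_3\sigma'&I\\
\sigma\sigma',\quad\sigma\sigma''&I\cup\set\bot\\
\sigma'\sigma''&I_3\cup\set\bot\\
X_0X_1,\quad Y_0Y_1&\text{ordered triples of sets of constraints}\\
X_0Y_0,\quad X_1Y_1&\set{0,1,2}\\
X_1Y_0&\text{sets of constraints}\\
\text{any other}&\set\bot
\end{array}
\]
We define an algebra $\B$. Its diversity atoms are the $(\rho_1,\rho_2,v)$, where $v$ is a value for the sorts $\rho_1,\rho_2$. Converse exchanges the two sorts. There are $O(|I|)$ atoms. A consistent triple of diversity atoms must have the form
\[
((\rho_1,\rho_2,v),\ (\rho_2,\rho_3,v'),\ (\rho_1,\rho_3,v'')),
\]
so that it describes a triangle with a sort at each corner and a value $[yz]$ on each side $yz$. It is consistent iff this triangle obeys the rules below. In the rules, $x,x',x''$ have sorts $\sigma,\sigma',\sigma''$ for a main sort $\sigma$, and $p_r,x_i,y_i$ have sorts $P_r,X_i,Y_i$.
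\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item\label{b:copy} In $p_1xx'$, if $[xx']\neq\bot$ then $[p_1x]=[xx']$. In $p_2xx''$, if $[xx'']\neq\bot$ then $[p_2x]=[xx'']$. In $p_3xx'$, if $[xx']\neq\bot$ then $[p_3x]=[p_3x']$.
\item\label{b:special} In $zx'x''$, suppose $[x'x'']=l\neq\bot$. If $z$ has sort $P_3$ then $[zx']=l$. Otherwise, either $[zx']=[zx'']=\bot$, or $z$ has sort $\sigma$ and $([zx'],[zx''],l)\in U$.
\item\label{b:rel} In $p_rx_0x_1$, the $r$th component of $[x_0x_1]$ is $\set{\beta:([p_rx_0],[p_rx_1])\in R^\beta_r}$. In $p_ry_0y_1$, the $r$th component of $[y_0y_1]$ is $\set{\beta:([p_ry_0],[p_ry_1])\in R^\beta_{r+3}}$.
\item\label{b:row} In $x_0x_1y_0$, if $\beta$ lies in all three components of $[x_0x_1]$ and $[x_0y_0]=\gamma_\beta$, then $\beta\in[x_1y_0]$.
\item\label{b:col} In $x_1y_0y_1$, if $\beta$ lies in all three components of $[y_0y_1]$ and $\beta\in[x_1y_0]$, then $[x_1y_1]\neq\gamma'_\beta$.
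\end{enumerate}
The rules concern triangles, so the consistent triples are closed under Peircean transforms. Let $S$ consist of the atoms between sorts $\sigma'$ and $\sigma''$ whose value is not $\bot$. Each occurs in a consistent triple, by \eqref{b:special}. The required algebra is $\B^+$, and by Lemma~\ref{lem:optional} it suffices to study networks over $\B$ witnessing all special triples.

Suppose $\chi$ is a solution. Take nodes $p_1,p_2,p_3$, and nodes $\sigma(u),\sigma'(u),\sigma''(u)$ for each main sort $\sigma$ and each $u\in U$, with the indicated sorts. Put
\begin{gather*}
[p_r\,\sigma(u)]=u_r,\qquad[\sigma(u)\,\sigma'(u)]=u_1,\qquad[\sigma(u)\,\sigma''(u)]=u_2,\\
[p_3\,\sigma'(u)]=[\sigma'(u)\,\sigma''(u)]=u_3,\qquad[X_0(u)\,Y_0(v)]=[X_1(u)\,Y_1(v)]=\chi(u,v).
\end{gather*}
Give the edges of sorts $X_0X_1$ and $Y_0Y_1$ the values dictated by \eqref{b:rel}. Let $[X_1(u')\,Y_0(v)]$ be the set of those $\beta$ for which some $u\in U$ has $\chi(u,v)=\gamma_\beta$ and $(u_r,u'_r)\in R^\beta_r$ for $r=1,2,3$. All other edges have value $\bot$. Rules \eqref{b:copy}--\eqref{b:row} hold by construction, and \eqref{b:col} holds because $\chi$ is a solution.

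The special triples are those described in \eqref{b:special}. One whose values form $u\in U$ is witnessed by $\sigma(u),\sigma'(u),\sigma''(u)$. For any other, choose $u\in U$ with $u_3=l$. It is witnessed by $\sigma'(u),\sigma''(u)$ together with either some $p_r$ or a node of the appropriate sort indexed by a member of $U\setminus\set u$.

Conversely, let a network over $\B$ witness all special triples. The atoms on the edges leaving a node all begin with the same sort, so each node has a sort. By \eqref{b:special} there are special triples involving each $P_r$, so we may fix nodes $p_1,p_2,p_3$ of these sorts. For each main sort $\sigma$ and each $u\in U$ there is a triangle $xx'x''$ with $([xx'],[xx''],[x'x''])=u$. Choose one, and write $\sigma(u)$ for its node $x$. Rules \eqref{b:copy} and \eqref{b:special} give
\[
[p_1x]=u_1,\qquad[p_2x]=u_2,\qquad[p_3x]=[p_3x']=u_3 .
\]
In particular the nodes $\sigma(u)$ are distinct, so there are at least $|U|$ nodes.

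Put $\chi_i(u,v)=[X_i(u)\,Y_i(v)]$ for $i=0,1$. Suppose $\beta$ applies to $(u,v),(u',v')$ and $\chi_0(u,v)=\gamma_\beta$. By \eqref{b:rel}, $\beta$ lies in all components of $[X_0(u)\,X_1(u')]$ and of $[Y_0(v)\,Y_1(v')]$. Then $\beta\in[X_1(u')\,Y_0(v)]$ by \eqref{b:row}, and so $\chi_1(u',v')\neq\gamma'_\beta$ by \eqref{b:col}. For the six added constraints this says that $\chi_0=\chi_1$. For the remaining ones it then says that $\chi_0$ is a solution.
\end{proof}

\begin{theorem}\label{thm:size}
There is $c>0$ such that, for every sufficiently large $n$, some qualitatively representable non-associative algebra with at most $n$ atoms has no qualitative representation on fewer than $cn^3$ points.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:box} with $U=I^3$ and no constraints, taking $|I|$ to be a small constant multiple of $n$.
\end{proof}

\section{Time lower bounds}

Let $\NTIME(L^a)$ be the class of languages over $\set{0,1}$ accepted by non-deterministic machines in time $O(L^a)$ on inputs of length $L$. We will use the theorem of Bene\v s \cite{Ben65} that every permutation of $\set{0,1}^k$ is a product of $2k-1$ permutations, each of which leaves all coordinates but a specified one unchanged.

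\begin{theorem}\label{thm:sim}
Let $1\leq a<2$ and let $\mathcal L\in\NTIME(L^a)$. From a word $w$ of length $L$ one can compute, in deterministic time $L(\log L)^{O(1)}$, the atom structure of a non-associative algebra with $O(L^{1/3})$ atoms, $1'$ among them, which is qualitatively representable iff $w\in\mathcal L$.
\end{theorem}

\begin{proof}
We may assume that $L$ is large. Let $h$ be least with $2^{3h}\geq L$, and put
\[
b=2^h,\qquad k=6h-\lceil\sqrt h\,\rceil,\qquad M=2^k .
\]
Then $k>5h$ and $M\geq L^{2-o(1)}$. Write $w=w_0\dots w_{L-1}$, and put $w_u=0$ for $u\geq L$.

Take a machine accepting $\mathcal L$ in time $O(L^a)$. At the cost of $O(L)$ extra steps, we may suppose that its tapes are one-way infinite and initially blank, and that at step $u$ it is fed $w_u$ if $u<L$, and an end marker otherwise. We also let it idle after accepting. Thus $w\in\mathcal L$ iff there is a run with steps $0,\dots,M-1$ whose last step is made in the accepting state. We express this by a box system in three stages.

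\medskip\noindent\emph{Local conditions.}
Let $J=k(2k-1)$. A \emph{record} consists of a tape position and a time, both less than $M$, a symbol read and a symbol written. For each $u\in\mathbb Z_M$ we seek a binary word $Z_u$ containing a bit $\iota_u$, a counter $c_u\in\mathbb Z_M$, an instruction of the machine, and, for each tape, records $\rho_u^0,\dots,\rho_u^J$. We require the following, for all $u$ and each tape.
\begin{enumerate}
\renewcommand{\theenumi}{\alph{enumi}}
\item\label{c:count} $c_{u+1}=c_u+1$ and $c_{2u}=2c_u$. These force $c_0=0$, and then $c_u=u$, so the other conditions may refer to $u$.
\item\label{c:run} The instruction in $Z_u$ expects the input $\iota_u$ if $u<L$, and the end marker otherwise. The record $\rho_u^0$ has time $u$, and its symbols are those of the instruction. For $u=0$ the state is initial and the position in $\rho^0_u$ is $0$. For $u=M-1$ the state is accepting. For $u<M-1$, the state in $Z_{u+1}$ and the position in $\rho^0_{u+1}$ are those obtained by executing the instruction in $Z_u$.
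\item\label{c:route} $\rho_u^j\in\set{\rho_{2u}^{j+1},\rho_{2u+1}^{j+1}}$ for all $j<J$.
\item\label{c:sort} The record $\rho_0^J$ reads a blank. For $u<M-1$, the record $\rho_u^J$ strictly precedes $\rho_{u+1}^J$ in the lexicographic order of (position, time). If their positions agree then $\rho_{u+1}^J$ reads what $\rho_u^J$ writes, and otherwise it reads a blank.
\end{enumerate}
We claim that such words exist, with $\iota_u=w_u$ for $u<b^3$, iff $w\in\mathcal L$.

Given the words, the $M$ records $\rho_u^0$ for a tape are distinct, and by \eqref{c:route} each occurs among the $M$ records $\rho_u^J$. So the second list is a rearrangement of the first. Condition \eqref{c:sort} now says that every symbol read is the one last written at that position, or is blank on a first visit. With \eqref{c:run}, this gives an accepting run.

Given an accepting run, let the $\rho_u^0$ be its records and let the $\rho_u^J$ be the same records in sorted order. To fill in the other records, we must write the sorting permutation as a product of $J$ permutations of $\mathbb Z_M$, each sending every $u$ to $2u$ or $2u+1$. The left rotation of the $k$ binary digits has this form. A permutation changing only one specified digit is a product of $k$ permutations of this form: rotate $k$ times, and rewrite that digit as it passes from the top place to the bottom place. The theorem of Bene\v s completes the proof of the claim.

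\medskip\noindent\emph{A colouring problem.}
Conditions \eqref{c:count}--\eqref{c:sort} are tested by one boolean circuit, independent of $u$, applied to $Z_u,Z_{u+1},Z_{2u},Z_{2u+1}$. It can be constructed from $L$ in time $k^{O(1)}$. Append the values of its gates to $Z_u$. The test then becomes a CNF formula $\psi$ of size $k^{O(1)}$ in the bits of these four words, with three literals in each clause.

Number the bit positions of the extended word and the clauses of $\psi$ by distinct \emph{tags} $\omega<2^{6h-k}$, giving the tag $0$ to the position of $\iota_u$. There are enough tags, since $2^{\sqrt h}$ eventually exceeds any polynomial in $k$. We colour the pairs $(u,\omega)$ with $0,1,2$. If $\omega$ is a bit position, the colour is the value of that bit of $Z_u$, and may not be $2$. If $\omega$ is a clause, the colour selects one of its three literals, and the corresponding bit may not falsify that literal. Unused tags are unconstrained.

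These requirements have the following shape. For each of the four maps $f(u)=\mu u+g_0$, with $\mu\in\set{1,2}$ and $g_0\in\set{0,1}$, and each pair of colours $\gamma,\gamma'$, there is a relation $Q_{f,\gamma,\gamma'}$ on tags, and we require that
\begin{equation}\label{shape}
\text{if $(\omega,\omega')\in Q_{f,\gamma,\gamma'}$ then $(u,\omega)$ and $(f(u),\omega')$ do not have colours $\gamma$ and $\gamma'$.}
\end{equation}
In addition, $(u,0)$ must have colour $w_u$ for $u<b^3$. Such a colouring exists iff $w\in\mathcal L$.

\medskip\noindent\emph{The box system.}
Identify $(u,\omega)$ with the six base $b$ digits $d_1,\dots,d_6$ of $u+M\omega$, least significant first. As $k>5h$, the digits $d_1,\dots,d_5$ are digits of $u$, while $d_6$ determines both $\omega$ and the leading part $\bar u=\lfloor u/b^5\rfloor$. Let $I=\set{0,\dots,2b-1}$ and
\[
U=\set{(d_1+bw_u,\ d_2,\ d_3):\ 0\leq d_1,d_2,d_3<b,\ \ u=d_1+d_2b+d_3b^2}.
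\]
Reducing coordinates modulo $b$ identifies the cells $U\times U$ with the pairs $(u,\omega)$.

For two cells we have $u'=\mu u+g_0$ in $\mathbb Z_M$ iff there are carries $g_1,\dots,g_5\in\set{0,1}$ with
\[
\mu d_j+g_{j-1}=d'_j+bg_j\quad(1\leq j\leq5),\qquad\mu\bar u+g_5\equiv\bar u'\pmod{2^{k-5h}} .
\]
For fixed carries, each of these six conditions concerns a single coordinate of the two cells. The condition $(\omega,\omega')\in Q_{f,\gamma,\gamma'}$ can be absorbed into the sixth. So \eqref{shape} is expressed by $4\cdot9\cdot32$ constraints.

Three more constraints supply the input. For each colour $\gamma$, forbid the pair of colours $(\gamma,\gamma)$ on the pairs of cells $p=p'$ with $\lfloor p_1/b\rfloor\neq\gamma$ and $p_4\equiv p_5\equiv p_6\equiv0\pmod b$. These are again conditions on single coordinates.

We now have a box system with a fixed number of constraints, solvable iff $w\in\mathcal L$. Lemma~\ref{lem:box} gives an algebra with $O(b)=O(L^{1/3})$ atoms. Its list of atoms depends only on $L$, and its table has $O(L)$ entries. Each entry can be computed in time $(\log L)^{O(1)}$, apart from at most one test of membership in $U$, which needs one bit of $w$. By sorting these requests we can answer them all in one pass over $w$. The total time is $L(\log L)^{O(1)}$.
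\end{proof}

The Exponential Time Hypothesis asserts that, for some $\delta>0$, $3$-SAT with $v$ variables cannot be decided in time $O(2^{\delta v})$. By \cite{IPZ01} it implies that $3$-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.

\begin{theorem}\label{thm:lower}
Consider the qualitative representability problem for non-associative algebras with $n$ atoms. The following hold, even when $1'$ is required to be an atom.
\begin{enumerate}
\item\label{l:unc} For no $\varepsilon>0$ can it be recognised in non-deterministic time $O(n^{6-\varepsilon})$.
\item\label{l:feeble} For no $\varepsilon>0$ does it have a many-one reduction to feeble representability running in time $O(n^{6-\varepsilon})$.
\item\label{l:eth} Assuming the Exponential Time Hypothesis, it cannot be decided in time $2^{o(n^3/\log n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose \eqref{l:unc} fails, where we may take $\varepsilon<3$ to be rational. Composing with the reduction of Theorem~\ref{thm:sim} gives
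\[
\NTIME(L^{2-\varepsilon/6})\subseteq\NTIME(L^{2-\varepsilon/3}).
\]
This contradicts Cook's theorem \cite{Coo73} that $\NTIME(L^a)\subsetneq\NTIME(L^{a'})$ whenever $1\leq a<a'$.

For \eqref{l:feeble}, recall that a feeble representation can be restricted to at most $2n$ points by keeping one pair for each atom. A machine can guess the labels, list the $O(n^3)$ triples that occur, sort them and compare them with the table. So feeble representability of a table of length $L$ is recognised in non-deterministic time $L(\log L)^{O(1)}$. A reduction as in \eqref{l:feeble} would therefore contradict \eqref{l:unc}.

For \eqref{l:eth}, a $3$-CNF formula with $m$ clauses can be written in $L=O(m\log m)$ bits. Its satisfiability is in $\NTIME(L^{3/2})$: guess a value for each occurrence of a variable, check the clauses, and sort the occurrences to check that the values agree. Theorem~\ref{thm:sim} produces an algebra with $n=O((m\log m)^{1/3})$ atoms, and then $n^3/\log n=O(m)$.
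\end{proof}

Part \eqref{l:unc} holds for random access machines with logarithmic cost as well, since non-deterministic multitape machines simulate them with polylogarithmic overhead \cite{GS89}. Part \eqref{l:eth} should be compared with the time $2^{O(n^2\log n)}$ in which feeble representability is decided by trying all labellings of at most $2n$ points.

\section{Conclusion}

Weakening the notion of representation makes representability decidable. Unless $\mathbf P=\NP$, however, no notion between strong and feeble makes it tractable, even for symmetric integral relation algebras. For non-associative algebras, the obligation to witness every triangle has a measurable cost. It raises the number of points that may be needed from linear to cubic, and the non-deterministic time from $n^{3+o(1)}$ to more than $n^{6-\varepsilon}$.

Some questions remain. Guessing a network on $3n^3$ points and checking its triangles takes time $n^{9+o(1)}$, so the exponent of non-deterministic time lies between $6$ and $9$, and we do not know its value. The algebras behind Theorems~\ref{thm:size} and~\ref{thm:lower} are not associative, and we do not know whether those bounds hold for relation algebras. Finally, the strong representations built for Theorem~\ref{thm:gap} need not be finite, and it would be interesting to obtain the same gap with finite bases.

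\end{document}
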